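# A local time proof of the optimal rate for the ridge estimator of a drift from discrete repeated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Dion-Blanc and Martinez estimate the drift of a scalar diffusion from $N$ independent, discretely observed paths, by least squares over a Euclidean ball of B-spline coefficients. Their main theorem states that, on a compact interval, this estimator attains the minimax rate up to a logarithmic factor. We give a short proof that uses only first and second moments. The empirical and theoretical norms are compared through a pointwise inequality for the averaged local time of the paths. No concentration inequality, covering number or transition density estimate is needed. The argument saves one logarithm and shows that the estimator does not have to be truncated. We also derive the matching lower bound.

AMS Subject Classification: 62G05, 62M05, 62J07, 60J55

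## 1 Introduction

Fix a horizon $T>0$ and consider the scalar diffusion

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0, \tag{1.1}$$

driven by a standard Brownian motion $W$. Independent copies $X^{(1)},\dots,X^{(N)}$ are recorded at the times $k\Delta$, $k=0,\dots,n$, where $n\Delta=T$. The task is to recover $b$ on the unit interval.

Denis, Dion-Blanc & Martinez (2021), cited below as DDM, introduced a ridge estimator for this problem, built on splines with $K$ pieces. Their main result (Theorem 4.5) bounds its risk by a multiple of $K^{-2\beta}+K\log^2(N)/N$ when $b$ has Hölder regularity $\beta$. This paper gives a simpler proof of that theorem.

### 1.1 State of the art

A least squares estimator is naturally controlled in the empirical norm, while its risk is measured in a deterministic norm. Most of the work lies in comparing the two.

DDM make this comparison twice. They first prove that the norms are equivalent on the spline space with high probability, using Gaussian bounds on the transition density, the $L^2$ stability of B-splines, a net and Hoeffding's inequality. They then treat truncated splines with a second net and Bernstein's inequality. Covering arguments remain the tool in the extensions of Denis *et al.* (2024) and Zhao *et al.* (2025). For continuously observed paths, Comte & Genon-Catalot (2020) use matrix concentration inequalities and a stability condition on the Gram matrix. Matrix concentration also underlies the analysis of ball-constrained regression by Vaškevičius & Zhivotovskiy (2023). As in our bound, their remainder is proportional to the squared radius of the ball.

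For a single long trajectory, it is well known that local time controls the empirical measure of a scalar diffusion over large classes of functions at once. See van der Vaart & van Zanten (2005), and van der Meulen *et al.* (2006) for the comparison of random and deterministic norms in drift estimation. We borrow this idea and apply it to repeated, discretely observed paths.

### 1.2 Main contributions

The occupation measure of the $N$ continuous paths has a density $\widehat\rho$, their averaged local time. Write $\rho=\mathbb E\widehat\rho$. Wherever $\rho>0$,

$$\rho\le 2\widehat\rho+\frac{(\widehat\rho-\rho)^2}{\rho}, \tag{1.2}$$

since the right-hand side equals $\rho+\widehat\rho^{\,2}/\rho$. The last term has expectation $O(1/N)$. Multiplying by $f^2$ and integrating compares the two norms for all bounded $f$ simultaneously.

This replaces both comparisons of DDM, together with all the tools listed above. There is no exceptional event to treat, and the upper bound needs no lower bound on $\rho$. We obtain their theorem in full, with $\log N$ in place of $\log^2N$ and with or without truncation.

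The other ingredients are classical. The treatment of the contrast and of the martingale term follows Comte *et al.* (2007) and DDM. The second moment of local time is bounded as in Kac's moment formula (see Fitzsimmons & Pitman, 1999). The order $\sqrt\Delta$ for the frequency of level crossings is familiar from Azaïs (1989). We prove all these steps, and quote only textbook facts on stochastic calculus, splines and testing.

### 1.3 Outline of the paper

Section 2 sets up the model and compares the norms. Section 3 defines the estimator and gives a nonasymptotic risk bound. The main theorem and the lower bound are in Section 4. The Appendix contains all proofs.

## 2 General framework

### 2.1 Assumptions

**Assumption 2.1.** *The functions $b$ and $\sigma$ are Lipschitz on $\mathbb R$, $0<\sigma_0\le\sigma\le\sigma_1$, and $x_0\in(0,1)$.*

This assumption is in force throughout. It is implied by the hypotheses of Theorem 4.5 of DDM, which also require $\sigma\in\mathcal C_b^2$.

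Let $L_b$ be the Lipschitz constant of $b$, and fix a spline degree $M\ge1$. We write $C_*$ for constants that depend only on $T,\sigma_0,\sigma_1,M$ and on upper bounds for $L_b$ and $|b(0)|$.

### 2.2 Notation for continuous and discrete norms

Let $Y_s=X_{k\Delta}$ for $k\Delta\le s<(k+1)\Delta$, and define $Y^{(j)}$ from $X^{(j)}$ in the same way. Averages over the sample and over time are written

$$P_N[F(X,Y)]:=\frac1{NT}\sum_{j=1}^N\int_0^TF\big(X^{(j)}_s,Y^{(j)}_s\big)\,ds .$$

For a Borel function $f$, set

$$\|f\|_b^2:=\mathbb E\,P_N[f(X)^2],\qquad \|f\|_{n,b}^2:=\mathbb E\,P_N[f(Y)^2],\qquad \|f\|_{N,n}^2:=P_N[f(Y)^2].$$

The first two are deterministic seminorms: when they are applied to an estimator, the estimator is held fixed. The Euclidean, supremum and Lebesgue $L^2$ norms are $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|$.

### 2.3 Measure of performance

Let $I=[0,1)$ and $\widetilde b=b\mathbf 1_I$. The risk of a function $h$ is

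$$\mathcal R(h,\widetilde b):=\|h-\widetilde b\|_b^2 .$$

The path spends zero time at the point $1$, so using $[0,1]$ gives the same risk. The following consequence of (1.2) is the key step.

**Proposition 2.2.** *There is a random variable $U\ge0$ with $\mathbb EU\le C_*/N$ such that, almost surely, every bounded Borel function $f$ vanishing outside $I$ satisfies*

$$\|f\|_b^2\le 2P_N[f(X)^2]+U\|f\|_\infty^2 .$$

### 2.4 Spaces of approximation

Let $K\ge1$ be an integer and $d=K+M$. Take the knots $u_i=i/K$ for $0\le i\le K$, with $u_{-M}=\dots=u_0=0$ and $u_K=\dots=u_{K+M}=1$. Let $\mathbf B=(B_i)_{-M\le i<K}$ be the vector of B-splines of degree $M$ on these knots, and put $f_{\mathbf a}=\sum_ia_iB_i$ for $\mathbf a\in\mathbb R^d$.

We use the following standard facts (Schumaker, 1981, Chapter 4; see also Györfi *et al.*, 2002, Chapter 14).

**Properties 2.3.**

*(i) Each $B_i$ is nonnegative and vanishes outside $[u_i,u_{i+M+1})$, and $\sum_iB_i=\mathbf 1_I$. In particular $\|\mathbf B(x)\|_2\le1$ and $\|f_{\mathbf a}\|_\infty\le\|\mathbf a\|_2$.*

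*(ii) The $B_i$ are continuous on $I$, and $\sum_i|B_i'|\le2MK$ between the knots.*

*(iii) On $I$, every polynomial of degree at most $M$ is a linear combination of the $B_i$.*

*(iv) There are linear functionals $\lambda_i$, and a constant $c_M\ge1$ depending only on $M$, such that $\lambda_i(B_j)=\mathbf 1_{i=j}$ and $|\lambda_i(f)|\le c_M\sup_{[u_i,u_{i+M+1})}|f|$ for bounded Borel $f$.*

Item (ii) follows from the derivative formula for B-splines, in which every nonzero denominator is at least $1/K$.

The next lemma transfers Proposition 2.2 to the discrete observations. The term $\sqrt\Delta$ accounts for the jumps of the splines at $0$ and $1$.

**Lemma 2.4.** *There are a number $0<\delta\le C_*(K^2\Delta+\sqrt\Delta)$ and a random variable $D\ge0$ with $\mathbb ED\le\delta$ such that, almost surely, for all $\mathbf a\in\mathbb R^d$,*

$$\|f_{\mathbf a}\|_b^2\le4\|f_{\mathbf a}\|_{N,n}^2+(U+4D)\|\mathbf a\|_2^2, \tag{2.1}$$

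$$\|f_{\mathbf a}\|_{n,b}^2\le2\|f_{\mathbf a}\|_b^2+2\delta\|\mathbf a\|_2^2. \tag{2.2}$$

## 3 Constrained estimation based on the B-spline basis

### 3.1 Estimation strategy

For $L\ge1$, let $\mathcal S_{K,L}=\{f_{\mathbf a}:\|\mathbf a\|_2^2\le dL\}$. The ridge estimator $\widehat b$ of DDM minimizes over $\mathcal S_{K,L}$ the contrast

$$\gamma_{N,n}(h)=\frac1{Nn}\sum_{j=1}^N\sum_{k=0}^{n-1}\left(\frac{X^{(j)}_{(k+1)\Delta}-X^{(j)}_{k\Delta}}{\Delta}-h\big(X^{(j)}_{k\Delta}\big)\right)^2 .$$

If there are several minimizers, any measurable choice will do. The truncated estimator is $\widehat b^{L}=(-\sqrt L)\vee(\widehat b\wedge\sqrt L)$.

### 3.2 Risk of the procedure

**Proposition 3.1.** *For all $N,n,K\ge1$ and $L\ge1$,*

$$\mathbb E\big[\mathcal R(\widehat b,\widetilde b)\big]\le130\inf_{h\in\mathcal S_{K,L}}\|h-\widetilde b\|_\infty^2+C_*KL\left(\frac1N+K^2\Delta+\sqrt\Delta\right).$$

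The first term is the squared bias. The second gathers the stochastic error and the cost of discrete sampling.

## 4 Optimal rates of convergence

### 4.1 Assumptions

Let $\beta\in[1,M+1]$ and $R>0$. As in DDM, let $l$ be the largest integer strictly smaller than $\beta$.

**Assumption 4.1.** *The function $\widetilde b$ lies in the Hölder ball $\Sigma(\beta,R)$. That is, $b^{(l)}$ exists on $(0,1)$ and $|b^{(l)}(x)-b^{(l)}(y)|\le R|x-y|^{\beta-l}$ there.*

### 4.2 Upper bound

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold, that $1\le K\le\sqrt N$, and that $\Delta\le cN^{-2}$ for some $c>0$. If $L\ge\max(1,c_M^2\|\widetilde b\|_\infty^2)$, then*

$$\mathbb E\big[\mathcal R(\widehat b^{L},\widetilde b)\big]\le\mathbb E\big[\mathcal R(\widehat b,\widetilde b)\big]\le130\,c_M^2R^2\left(\frac{M+1}{K}\right)^{2\beta}+C_*(1+c)\frac{KL}{N}. \tag{4.1}$$

*In particular, take $L=\log N$. For all $N$ beyond a threshold that does not depend on $K$ or $n$,*

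$$\mathbb E\big[\mathcal R(\widehat b^{L},\widetilde b)\big]\le C\left(\left(\frac{M+1}{K}\right)^{2\beta}+\frac{K\log^2N}{N}\right),\qquad C=\max(1,130\,c_M^2R^2). \tag{4.2}$$

Theorem 4.5 of DDM asserts (4.2) for large $N$, with $K\le\sqrt N/\log N$, $\Delta=O(K^{-1}N^{-2})$ and a constant depending only on $\sigma_1,T,M,R$. It is therefore contained in Theorem 4.2, including the dependence of the constant.

With $L=\log N$ and $K=\lfloor(N/\log N)^{1/(2\beta+1)}\rfloor$, inequality (4.1) gives the rate $(\log N/N)^{2\beta/(2\beta+1)}$. If a bound on $\|\widetilde b\|_\infty$ is known, $L$ can be kept constant. The choice $K=\lfloor N^{1/(2\beta+1)}\rfloor$ then gives $N^{-2\beta/(2\beta+1)}$.

### 4.3 Lower bound

The rate is optimal by Theorem 4.7 of DDM. That result can also be proved from local time, without transition densities.

**Theorem 4.3.** *Fix $\sigma$ and $x_0$ as in Assumption 2.1. There is $c_0>0$ such that, for every $N$ and every estimator $\check b$ based on the continuous paths $X^{(1)},\dots,X^{(N)}$,*

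$$\sup_b\mathbb E\|\check b-\widetilde b\|^2\ge c_0N^{-2\beta/(2\beta+1)},\qquad\sup_b\mathbb E\big[\mathcal R(\check b,\widetilde b)\big]\ge c_0N^{-2\beta/(2\beta+1)}.$$

*The suprema run over the drifts with $\widetilde b\in\Sigma(\beta,R)$, $L_b\le1$ and $|b(0)|\le1$.*

Inequality (4.1) is uniform over this class when $L=4c_M^2$. So on this class, for $\Delta=O(N^{-2})$, the ridge estimator attains the minimax rate with no logarithmic loss.

## 5 Conclusion

The rate of the ridge estimator follows from two variance computations, one for the martingale term and one for the averaged local time, together with bounds on the bias and the discretization error. The method relies on dimension one and on ellipticity. DDM also prove consistency on the whole line without ellipticity and study a data-driven choice of $K$. Those are separate results, which we have not revisited.

## Appendix

### A Technical results

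The solution of (1.1) exists for all times and is strong Markov. We write $\mathbb E_z$ when it starts from $z$. The usual Gronwall estimate gives a constant $0<\kappa\le C_*$ such that

$$\mathbb E_z|b(X_t)|\le\kappa,\qquad\mathbb E_z(X_t-X_s)^2\le\kappa(t-s)\qquad(z\in[0,1],\ 0\le s\le t\le2T). \tag{A.1}$$

Let $\ell_t(x)$ be the semimartingale local time of $X$ at $x$, divided by $\sigma^2(x)$. We recall its properties from Revuz & Yor (1999, Section VI.1). It is jointly measurable, it is continuous and nondecreasing in $t$, and it increases only when $X_t=x$. Almost surely, for all Borel $f\ge0$,

$$\int_0^tf(X_s)\,ds=\int_{\mathbb R}f(x)\ell_t(x)\,dx. \tag{A.2}$$

Tanaka's formula reads

$$\sigma^2(x)\ell_t(x)=|X_t-x|-|X_0-x|-\int_0^t\operatorname{sgn}(X_s-x)\,dX_s. \tag{A.3}$$

**Lemma A.1.** *Let $\Lambda=\sigma_0^{-2}(\sqrt{2T\kappa}+2T\kappa)$. Then:*

*(i) $\mathbb E_z\ell_{2T}(x)\le\Lambda$ for $z\in[0,1]$ and $x\in\mathbb R$;*

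*(ii) $\mathbb E[\ell_T(x)^2]\le2\Lambda\,\mathbb E\ell_T(x)$ for $x\in[0,1]$.*

*Proof.* The Brownian integral in (A.3) is centered, so

$$\sigma_0^2\,\mathbb E_z\ell_{2T}(x)\le\mathbb E_z|X_{2T}-z|+\int_0^{2T}\mathbb E_z|b(X_s)|\,ds.$$

Together with (A.1), this proves (i).

For $u\ge0$, let $\tau=\inf\{t:\ell_t(x)>u\}$. The events $\{\tau<T\}$ and $\{\ell_T(x)>u\}$ coincide, and on them $X_\tau=x$ and $\ell_\tau(x)=u$. By the strong Markov property and (i),

$$\mathbb E(\ell_T(x)-u)_+\le\Lambda\,\mathbb P(\ell_T(x)>u).$$

Integrating over $u\ge0$ gives (ii). □

**Lemma A.2.** *Let $y\in\{0,1\}$, and let $A_k$ be the event that $X$ visits $y$ during $[k\Delta,(k+1)\Delta]$. Then $\frac1n\sum_{k=0}^{n-1}\mathbb P(A_k)\le C_*\sqrt\Delta$.*

*Proof.* Put $r=\sqrt{2\kappa\Delta}$. By (A.1) and Markov's inequality, $\mathbb P_y(|X_t-y|\le r)\ge1/2$ for $t\le\Delta$. The strong Markov property at the first visit to $y$ from time $k\Delta$ on therefore gives

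$$\frac\Delta2\,\mathbb P(A_k)\le\mathbb E\int_{k\Delta}^{(k+2)\Delta}\mathbf 1_{\{|X_t-y|\le r\}}\,dt .$$

These time intervals lie in $[0,2T]$ and cover almost every point at most twice. Summing over $k$ and using (A.2) and Lemma A.1(i), we get $\frac\Delta2\sum_k\mathbb P(A_k)\le4r\Lambda$. Since $\Delta=T/n$, the claim follows. □

### B Proofs of Section 2

*Proof of Proposition 2.2.* Let $\ell^{(j)}$ be the local time of $X^{(j)}$, normalized as above, and set

$$\widehat\rho(x)=\frac1{NT}\sum_{j=1}^N\ell_T^{(j)}(x),\qquad\rho=\mathbb E\widehat\rho,\qquad U=\int_{I\cap\{\rho>0\}}\frac{(\widehat\rho-\rho)^2}{\rho}\,dx .$$

By (A.2), $P_N[f(X)^2]=\int f^2\widehat\rho$ and $\|f\|_b^2=\int f^2\rho$. Multiplying (1.2) by $f^2$ and integrating gives the stated inequality. By independence and Lemma A.1(ii), for $x\in I$,

$$\operatorname{Var}\widehat\rho(x)\le\frac{\mathbb E[\ell_T(x)^2]}{NT^2}\le\frac{2\Lambda}{NT}\,\rho(x).$$

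Hence $\mathbb EU\le2\Lambda/(NT)$. □

*Proof of Lemma 2.4.* Let $D=P_N\big[\|\mathbf B(X)-\mathbf B(Y)\|_2^2\big]$. By Properties 2.3(i) and (ii), for all real $x,y$,

$$\|\mathbf B(x)-\mathbf B(y)\|_2^2\le4M^2K^2(x-y)^2+|\mathbf 1_I(x)-\mathbf 1_I(y)|.$$

If exactly one of $X_s$ and $Y_s$ lies in $I$, the path visits $0$ or $1$ during the sampling interval that contains $s$. So (A.1) and Lemma A.2 give

$$\mathbb ED\le C_*(K^2\Delta+\sqrt\Delta)=:\delta.$$

By the Cauchy–Schwarz inequality,

$$f_{\mathbf a}(x)^2\le2f_{\mathbf a}(y)^2+2\|\mathbf a\|_2^2\,\|\mathbf B(x)-\mathbf B(y)\|_2^2 .$$

Taking $(x,y)=(X,Y)$ and applying $P_N$ yields $P_N[f_{\mathbf a}(X)^2]\le2\|f_{\mathbf a}\|_{N,n}^2+2D\|\mathbf a\|_2^2$. Proposition 2.2 and the bound $\|f_{\mathbf a}\|_\infty\le\|\mathbf a\|_2$ then give (2.1). Taking $(x,y)=(Y,X)$ and applying $\mathbb EP_N$ gives (2.2). □

### C Proof of Section 3

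*Proof of Proposition 3.1.* Fix $h\in\mathcal S_{K,L}$, and put $\varepsilon=\|h-\widetilde b\|_\infty$ and $g=\widehat b-h$. The coefficient vector of $g$ has squared norm at most $4dL$.

**The contrast.** Define the random linear form

$$\nu(f)=\frac1{NT}\sum_{j=1}^N\sum_{k=0}^{n-1}f\big(X^{(j)}_{k\Delta}\big)\int_{k\Delta}^{(k+1)\Delta}\sigma\big(X_s^{(j)}\big)\,dW_s^{(j)} .$$

Expanding the square and using (1.1),

$$0\ge\gamma_{N,n}(\widehat b)-\gamma_{N,n}(h)=\|g\|_{N,n}^2-2P_N\big[g(Y)(b(X)-h(Y))\big]-2\nu(g).$$

If $g(Y)\ne0$, then $Y\in I$ and $|b(X)-h(Y)|\le\varepsilon+L_b|X-Y|$. Set $V=P_N[(\varepsilon+L_b|X-Y|)^2]$. The middle term above is at most $\frac12\|g\|_{N,n}^2+2V$ in absolute value. Hence, using (A.1) for the expectation,

$$\|g\|_{N,n}^2\le4V+4\nu(g),\qquad\mathbb EV\le2\varepsilon^2+2L_b^2\kappa\Delta. \tag{C.1}$$

**The martingale term.** The quadratic form $q(f_{\mathbf a})=\|f_{\mathbf a}\|_b^2+\delta\|\mathbf a\|_2^2$ is deterministic and positive definite on the spline space. Let $e_1,\dots,e_d$ be a $q$-orthonormal basis, and let $\Xi=\sum_i\nu(e_i)^2$. The Cauchy–Schwarz inequality gives $\nu(g)^2\le q(g)\,\Xi$. By independence, Itô's isometry and (2.2),

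$$\mathbb E\,\Xi\le\frac{\sigma_1^2}{NT}\sum_{i=1}^d\|e_i\|_{n,b}^2\le\frac{2\sigma_1^2d}{NT}. \tag{C.2}$$

**Conclusion.** By (2.1) and (C.1),

$$q(g)\le16V+16\nu(g)+4dL(U+4D+\delta).$$

Since $16\nu(g)\le\frac12q(g)+128\,\Xi$, we obtain

$$q(g)\le32V+256\,\Xi+8dL(U+4D+\delta).$$

Finally, $\mathcal R(\widehat b,\widetilde b)\le2q(g)+2\varepsilon^2$. Taking expectations with (C.1) and (C.2),

$$\mathbb E\big[\mathcal R(\widehat b,\widetilde b)\big]\le130\varepsilon^2+128L_b^2\kappa\Delta+\frac{1024\,\sigma_1^2d}{NT}+16dL\,(\mathbb EU+5\delta).$$

The result follows from the bounds on $\mathbb EU$ and $\delta$, because $L\ge1$ and $d\le(M+1)K$. □

### D Proofs of Section 4

*Proof of Theorem 4.2.* We bound the bias by the usual quasi-interpolation argument. Let $h=\sum_i\lambda_i(\widetilde b)B_i$. Each coefficient is at most $c_M\|\widetilde b\|_\infty\le\sqrt L$ in absolute value, so $h\in\mathcal S_{K,L}$.

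Fix $x\in(0,1)$, and let $p$ be the Taylor polynomial of $b$ at $x$ of degree $l\le M$. Then $|b(y)-p(y)|\le R|y-x|^\beta$ for $y\in I$. Properties 2.3(iii) and (iv) give $\sum_i\lambda_i(p)B_i(x)=p(x)=b(x)$. Each $B_i$ is supported on an interval of length at most $(M+1)/K$, so

$$|h(x)-b(x)|\le\sum_i|\lambda_i(b-p)|\,B_i(x)\le c_MR\left(\frac{M+1}K\right)^\beta .$$

The bound extends to $x=0$ by continuity, and $h=\widetilde b=0$ outside $I$.

The conditions on $K$ and $\Delta$ give $N^{-1}+K^2\Delta+\sqrt\Delta\le2(1+c)/N$. Proposition 3.1 now yields the second inequality in (4.1). The first holds because truncation is $1$-Lipschitz and leaves $\widetilde b$ unchanged.

For $L=\log N$, inequality (4.2) follows as soon as $\log N\ge\max\big(1,\,c_M^2\|\widetilde b\|_\infty^2,\,C_*(1+c)\big)$. □

*Proof of Theorem 4.3.* We first bound $\rho$ from below near $x_0$ when the drift is small. Let $G=\int_0^T\sigma(X_s)\,dW_s$. Itô's formula gives $\mathbb EG^2\ge\sigma_0^2T$ and $\mathbb EG^4\le3\sigma_1^4T^2$. By Hölder's inequality, $\mathbb E|G|\ge\sigma_0^3\sqrt T/(\sqrt3\,\sigma_1^2)$.

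Fix $w>0$ such that $5w$ is at most this last quantity and $J=[x_0,x_0+w]\subset(0,1)$. If $T\|b\|_\infty\le w$ and $x\in J$, then (A.3) gives

$$\sigma_1^2T\rho(x)\ge\mathbb E|G|-2|x-x_0|-2T\|b\|_\infty\ge w .$$

For such drifts, both losses dominate a fixed multiple of $\int_J(\check b-b)^2$. We bound this integral by Assouad's method (see Tsybakov, 2009, Chapter 2).

Let $\varphi\ne0$ be smooth with compact support in $(0,1)$. Put $m=\lceil N^{1/(2\beta+1)}\rceil$ and $\theta=w/m$. For $\omega\in\{0,1\}^m$, define

$$b_\omega=\sum_{k=0}^{m-1}\omega_k\varphi_k,\qquad\varphi_k(x)=\alpha\theta^\beta\varphi\left(\frac{x-x_0}\theta-k\right).$$

The $\varphi_k$ have disjoint supports $J_k\subset J$, so $b_\omega(0)=0$. Moreover,

$$|b_\omega^{(l)}(x)-b_\omega^{(l)}(y)|\le C_\varphi\,\alpha\,\theta^{\beta-l}\min(1,|x-y|/\theta)\le C_\varphi\,\alpha\,|x-y|^{\beta-l}.$$

For $\alpha>0$ small enough, independently of $N$, every $b_\omega$ is therefore in $\Sigma(\beta,R)$. As $\beta\ge1$ and $\theta\le1$, we may also take it to be $1$-Lipschitz with $T\|b_\omega\|_\infty\le w$. In particular, one constant $\Lambda$ serves for all $\omega$.

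Let $\omega$ and $\omega'$ differ only in coordinate $k$. By Girsanov's theorem, (A.2) and Lemma A.1(i), the Kullback–Leibler divergence between the two laws of the sample is

$$\frac N2\,\mathbb E_\omega\int_0^T\frac{\varphi_k^2}{\sigma^2}(X_s)\,ds\le\frac{N\Lambda\alpha^2\theta^{2\beta+1}\|\varphi\|^2}{2\sigma_0^2}.$$

Since $N\theta^{2\beta+1}\le1$, this is at most $1/2$ for small $\alpha$. By Pinsker's inequality, the minimum of the two laws then has mass at least $1/2$. For every value of the data,

$$\int_{J_k}(\check b-b_\omega)^2+\int_{J_k}(\check b-b_{\omega'})^2\ge\tfrac12\|\varphi_k\|^2 .$$

So the expectations of these two integrals, under $\omega$ and $\omega'$ respectively, sum to at least $\|\varphi_k\|^2/4$. Averaging over $\omega$ and summing over $k$,

$$\max_\omega\mathbb E_\omega\int_J(\check b-b_\omega)^2\ge\frac m8\|\varphi_0\|^2=\frac{\alpha^2w\|\varphi\|^2}{8}\,\theta^{2\beta}.$$

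Since $\theta\ge\frac w2N^{-1/(2\beta+1)}$, the theorem follows. □
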